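# The Exact Rate of the Strongly Convex NEAPAL Algorithm without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran-Dinh's algorithm scvx-NEAPAL has an $\mathcal O(1/k^2)$ rate when one objective term is strongly convex. In the experiments that accompany it, it is also run on problems with no such term, using a guessed modulus, and it performs well. We determine its behavior in this regime for real-valued composite problems. Firstly, it converges for every guess. Secondly, under quadratic growth its exact worst-case exponent is the root of an explicit cubic. This exponent is about $1.22$ when the guess equals the growth modulus. No guess raises it above $4/3$, even if the composite objective is strongly convex. Thirdly, on polyhedral problems the rate is $\mathcal O(1/k^2)$ for every guess, provided the step-size bound is strict. Finally, we give a variant that attains the optimal non-ergodic $\mathcal O(1/k^2)$ rate on linearly constrained problems under quadratic growth alone. It has a single loop and uses one proximal step on $g$ per iteration.

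## 1 Introduction

**Problem statement:** Let $f$ and $g$ be proper, closed and convex. We study

$$F^\star:=\min_{z=(x,y)}\big\{F(z):=f(x)+g(y)\ \text{ s.t. }\ s(z):=Ax+By-c=0\big\}.\tag{1}$$

For $A=-\mathbb I$, this is the composite problem

$$F^\star=\min_y\big\{P(y):=f(By-c)+g(y)\big\}.\tag{2}$$

The algorithm scvx-NEAPAL [1, Algorithm 2] uses a penalty of order $\rho_0k^2$. Its $\mathcal O(1/k^2)$ guarantee requires $g$ to be $\mu_g$-strongly convex and $\rho_0\le\mu_g/(4L)$, where $L\ge\|B\|^2$.

Three experiments in [1] violate this hypothesis: square-root LASSO, least absolute deviations (LAD) and image reconstruction. In them $\mu_g$ is replaced by a guessed value, and on LAD the resulting method is the best one tested. We ask: *does scvx-NEAPAL converge in this situation, and can a growth modulus of $P$ take the place of $\mu_g$?*

**Our approach:** Heuristically, when $g=0$ the iterates follow the heavy-ball equation $2L\rho_0(Y''+Y')+\partial P(Y)\ni0$ in the time $t\approx2\log k$. Thus $\rho_0$ acts as a mass, and exponential decay in $t$ becomes polynomial decay in $k$. We use this picture only as a guide. Our upper bounds come from three discrete energy estimates that account for the multiplier and the growing penalty. Our lower bounds are exact runs of the algorithm that stay close to sums of spirals.

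**Our contribution:** Parts (a)–(c) concern (2) with real-valued $f$ and $g$, and cover both options of scvx-NEAPAL.

(a) For every $\rho_0>0$, the iterates converge to a solution. The objective residual is $o(1/\log k)$ and the feasibility gap is $\mathcal O(1/k^2)$.

(b) If $P$ has quadratic growth with modulus $\mu$, the residual is $\mathcal O(k^{-\alpha_\star})$, where $\alpha_\star\in(0,4/3)$ solves
$$\alpha+\frac{\alpha^3}{8-6\alpha}=\frac{\mu}{L\rho_0}.\tag{3}$$
For every $\alpha\in(\alpha_\star,2)$, there is a fixed finite-dimensional instance with residual $\Theta(k^{-\alpha})$.

(c) If $P$ has a sharp set of minimizers and $L>\|B\|^2$, the residual is $\mathcal O(1/k^2)$ for every $\rho_0>0$.

(d) A variant with stronger damping attains a non-ergodic $\mathcal O(1/k^2)$ rate on (1) under quadratic growth, with explicit constants. It needs neither strong convexity nor a unique solution.

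**Related work:** Single-loop $\mathcal O(1/k^2)$ rates for (1) and (2) are known under strong convexity [1, 2, 3, 4, 5, 6]. The method in [4] already obtains a last-iterate rate with one proximal step per term. A remark in [2] weakens the hypothesis to quasi-strong convexity, still imposed on $g$ itself. None of these hypotheses holds for $g=\|\cdot\|_1$ with a norm as loss.

Growth of the whole objective has been exploited by multi-stage and restarted schemes [7, 8, 9]. Primal-dual error bounds give linear rates [10]. The new feature of (d) is that primal growth suffices for the last iterate of one explicit recursion, without stages or restarts. We know of no earlier analysis of scvx-NEAPAL with a guessed modulus. A loss of exponent from an overestimated modulus is classical for stochastic gradient descent [11]. In (b), however, a loss occurs for every guess.

Several tools come from work on momentum methods. Aujol, Dossal and Rondepierre analyzed the heavy-ball flow under quadratic growth [12] and identified its limiting exponent of two thirds of the friction [13]; see [14] for non-unique minimizers. Our Lyapunov functions are discrete relatives of theirs, and (3) is the relation that this type of analysis gives for the flow. Mixtures of spirals give lower bounds for stationary methods on smooth strongly convex functions in [15, 16, 17], and [16] uses an extra coordinate to start such trajectories from rest. We borrow both ideas. Our claims of novelty concern the non-stationary splitting algorithms, not the flow.

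**Paper organization:** Section 2 states the assumptions. Section 3 gives the algorithms and theorems. Section 4 applies them to the test problems of [1]. All proofs are in the Supplementary Material.

**Notations:** We write $s^k:=s(z^k)$ and fix $L>0$ with $L\ge\|B\|^2$. The set of $y$-components of solutions is $\mathcal Y^\star$, the projection onto it is $\Pi$, and $d(y):=\|y-\Pi y\|$. The function $\frac12d^2$ is convex, with $1$-Lipschitz gradient $y-\Pi y$. Constants denoted by $C$, or hidden in $\mathcal O$ and $\Theta$, may depend on the instance, the parameters and the starting point, but not on $k$.

## 2 Fundamental assumptions and growth conditions

**Assumption 2.1.** The function $F(z)-\langle\lambda,s(z)\rangle$ has a saddle point $(z^\star,\lambda^\star)$, the set $\mathcal Y^\star$ is closed, and the $x$-subproblems below have solutions.

**Assumption 2.2.** $A=-\mathbb I$, the functions $f$ and $g$ are real-valued and convex, and $P$ attains its minimum.

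Assumption 2.2 implies Assumption 2.1. Neither requires smoothness.

**Definition 2.1.** Let $\mu,M>0$ and $R\in(0,\infty]$.

- $P$ has *quadratic growth with modulus $\mu$* if, for some $R$, we have $P(y)-F^\star\ge\frac\mu2d(y)^2$ whenever $d(y)\le R$.
- $P$ is *sharp* if $P(y)-F^\star\ge\varsigma\,d(y)$ for all $y$ and some $\varsigma>0$.
- Problem (1) has *$(\mu,M,R)$-growth* if
$$F(z)-F^\star+M\|s(z)\|\ge\tfrac\mu2d(y)^2\qquad\text{whenever }d(y)\le R.\tag{4}$$

If $g$ is $\mu$-strongly convex, then (4) holds with $R=\infty$ and any $M\ge\|\lambda^\star\|$. For (2) with an $M$-Lipschitz $f$, condition (4) is equivalent to quadratic growth of $P$.

The next lemma, proved in Supplementary Document A, converts a bound on a penalty function into error bounds.

**Lemma 2.1.** *Assume (4), and let $S_\rho(z):=F(z)-F^\star+\frac\rho2\|s(z)\|^2+\frac{M^2}{2\rho}$. Then $S_\rho(z)\ge\frac\mu2\min\{d(y)^2,Rd(y)\}$. If $\rho S_\rho(z)\le\Gamma$ with $\Gamma\ge M^2/2$, and $R_d:=M+\sqrt{2\Gamma}$, then*
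$$|F(z)-F^\star|\le\frac{R_d^2}{2\rho}\qquad\text{and}\qquad\|s(z)\|\le\frac{R_d}\rho.$$

## 3 Alternating Proximal Algorithms without Strong Convexity

We first treat scvx-NEAPAL without growth, then under quadratic and sharp growth. Finally, we modify it to recover the optimal rate.

### 3.1 scvx-NEAPAL for the general convex case

We restate [1, Algorithm 2] with its auxiliary $x$-sequences eliminated.

---

**Algorithm 1** (scvx-NEAPAL [1], with arbitrary $\rho_0$)

1. **Initialization:** Choose $z^0$ and $\rho_0>0$. Set $\tilde y^0:=y^0$, $\lambda^0:=0$, $\tau_0:=1$ and $\beta_0:=2L\rho_0$.
2. **For** $k=0,1,\dots$ **perform** Steps 3–8.
3. Set $\rho_k:=\rho_0/\tau_k^2$ and $\hat y^k:=(1-\tau_k)y^k+\tau_k\tilde y^k$.
4. Let $x^{k+1}$ minimize $f(x)-\langle\lambda^k,Ax\rangle+\frac{\rho_k}2\|s(x,\hat y^k)\|^2$. Set $r^k:=s(x^{k+1},\hat y^k)$.
5. Set $\tilde y^{k+1}:=\mathrm{prox}_{\tau_kg/\beta_0}\big(\tilde y^k-\frac{\tau_k}{\beta_0}B^\top(\rho_kr^k-\lambda^k)\big)$ and $\breve y^{k+1}:=(1-\tau_k)y^k+\tau_k\tilde y^{k+1}$.
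6. Set $\lambda^{k+1}:=\lambda^k-\frac{\rho_k}2\big(s(x^{k+1},\breve y^{k+1})-(1-\tau_k)s^k\big)$.
7. Set $y^{k+1}:=\breve y^{k+1}$ (**Option 1**) or $y^{k+1}:=\mathrm{prox}_{g/(\rho_kL)}(\hat y^k-\frac1LB^\top r^k)$ (**Option 2**).
8. Set $\tau_{k+1}:=\frac{\tau_k}2\big(\sqrt{\tau_k^2+4}-\tau_k\big)$.

---

We make three remarks.

- Firstly, the same option is used throughout a run. The proximal weight $\gamma_0$ of [1] is zero, as recommended there for orthogonal $A$.
- Secondly, a nonzero $\lambda^0$ reduces to this case by adding $-\langle\lambda^0,s(z)\rangle$ to $F$. This leaves $P$ unchanged.
- Thirdly, the parameters satisfy the standard relations
$$\rho_k(1-\tau_k)=\rho_{k-1},\qquad\tfrac1{k+1}\le\tau_k\le\tfrac2{k+2},\qquad\tau_{k-1}-\tau_k=\mathcal O(\tau_k^2).\tag{5}$$

The following theorem is proved in Supplementary Document B.

**Theorem 3.1.** *Under Assumption 2.2, for every $\rho_0>0$, the sequence $\{y^k\}$ of Algorithm 1 converges to a minimizer of $P$. Moreover,*
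$$P(y^k)-F^\star=o\Big(\frac1{\log k}\Big),\qquad\|s^k\|=\mathcal O\Big(\frac1{k^2}\Big),\qquad|F(z^k)-P(y^k)|=\mathcal O\Big(\frac1{k^2}\Big).$$

By the last estimate, the rates below also hold for $|F(z^k)-F^\star|$.

### 3.2 scvx-NEAPAL under quadratic and sharp growth

The left side of (3) increases from $0$ to $\infty$ on $(0,4/3)$, so $\alpha_\star$ is well defined. Our main result identifies it as the exact exponent (Supplementary Documents B and C).

**Theorem 3.2.** *Fix $\mu,L,\rho_0>0$ and either option of Algorithm 1.*

*(a) If Assumption 2.2 holds and $P$ has quadratic growth with modulus $\mu$, then*
$$P(y^k)-F^\star=\mathcal O(k^{-\alpha_\star})\qquad\text{and}\qquad d(y^k)^2=\mathcal O(k^{-\alpha_\star}).$$

*(b) Let $\alpha\in(\alpha_\star,2)$. There is a finite-dimensional instance satisfying Assumption 2.2, with $g=0$, $\|B\|^2=L$, $\mathcal Y^\star=\{0\}$ and $P(y)-F^\star\ge\frac\mu2\|y\|^2$ for all $y$, and there is a starting point, such that*
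$$P(y^k)-F^\star=\Theta(k^{-\alpha})\qquad\text{and}\qquad d(y^k)^2=\Theta(k^{-\alpha}).$$
*If $\alpha>4/3$, then $P$ can in addition be chosen $\mu$-strongly convex.*

Thus the location of the curvature matters. Strong convexity of $g$ gives the exponent $2$ by [1], whereas strong convexity of $f(B\cdot-c)$ cannot guarantee more than $4/3$. Also, $\alpha_\star\to0$ as $\mu\to0$, so no polynomial rate holds in the generality of Theorem 3.1.

Sharp problems escape the $4/3$ barrier (Supplementary Document B).

**Theorem 3.3.** *Suppose that Assumption 2.2 holds, $P$ is sharp and $L>\|B\|^2$. Then, for every $\rho_0>0$ and either option, $P(y^k)-F^\star=\mathcal O(1/k^2)$ and $d(y^k)=\mathcal O(1/k^2)$.*

### 3.3 An optimal variant under quadratic growth

We keep the rule $\rho_k=\rho_0/\tau_k^2$ but raise $\tau_k$ from about $2/k$ to about $8/k$. We also drop the dual step and the second proximal step. The iteration then has the form of the penalty method [2, Algorithm 1], with a different schedule.

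---

**Algorithm 2** (Damped variant for problems with quadratic growth)

1. **Initialization:** Choose $y^0$ and $\rho_0\in(0,\mu/L]$. Set $\tilde y^0:=y^0$.
2. **For** $k=0,1,\dots$ **perform** Steps 3–6.
3. Set $\tau_k:=\frac8{k+8}$, $\rho_k:=\rho_0/\tau_k^2$ and $\hat y^k:=(1-\tau_k)y^k+\tau_k\tilde y^k$.
4. Let $x^{k+1}$ minimize $f(x)+\frac{\rho_k}2\|s(x,\hat y^k)\|^2$. Set $r^k:=s(x^{k+1},\hat y^k)$.
5. Set $y^{k+1}:=\mathrm{prox}_{g/(\rho_kL)}(\hat y^k-\frac1LB^\top r^k)$.
6. Set $\tilde y^{k+1}:=\tilde y^k+\frac1{\tau_k}(y^{k+1}-\hat y^k)$.

---

Each $y^{k+1}$ is the output of a proximal operator, and Step 5 runs in parallel when $g$ is separable. The next theorem allows extended-valued $f$ and $g$ and a general $A$ (Supplementary Document D).

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and (1) has $(\mu,M,R)$-growth. Let $R_d:=M+\sqrt{2L\rho_0^2d(y^0)^2+10M^2}$. Then Algorithm 2 satisfies*
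$$|F(z^k)-F^\star|\le\frac{32R_d^2}{\rho_0(k+7)^2}\qquad\text{and}\qquad\|Ax^k+By^k-c\|\le\frac{64R_d}{\rho_0(k+7)^2}.$$
*These bounds hold for all $k\ge1$ if $R=\infty$, and for all sufficiently large $k$ otherwise.*

For $\rho_0=\mu/L$, the first bound is at most an absolute constant times $(\mu d(y^0)^2+LM^2/\mu)/k^2$. The class (4) contains the semi-strongly convex problems, for which the order $1/k^2$ is known to be optimal; see [1, Supplementary Document D] and [18].

## 4 Consequences for the test problems

We report no new experiments. The rule in [1] sets $\rho_0=\hat\mu/(4L)$ for a guess $\hat\mu$. Solving (3) then gives these exponents.

| Guess ratio $\hat\mu/\mu$ | $10$ | $4$ | $8/3$ | $1$ | $0.1$ | $\to0$ |
|---|---|---|---|---|---|---|
| Exponent $\alpha_\star$ | $0.39$ | $0.82$ | $1$ | $1.22$ | $1.32$ | $\to4/3$ |

An overestimate by more than $8/3$ makes the worst case slower than the $\mathcal O(1/k)$ rate of the nonstrongly convex method in [1]. The feasibility gap gives no warning, since it is always $\mathcal O(1/k^2)$.

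**Square-root LASSO.** Theorem 3.1 proves convergence for any guess. Theorem 3.2(a) applies whenever the instance has quadratic growth.

**LAD.** The objective is polyhedral, hence sharp by Hoffman's bound [19]. Theorem 3.3 gives $\mathcal O(1/k^2)$ for any guess once $L>\|B\|^2$. This is consistent with the performance reported in [1].

**Image reconstruction.** This model has equality constraints on $y$, so it lies outside Theorems 3.1–3.3. Theorem 3.4 covers it whenever Assumption 2.1 and (4) hold.

## 5 Conclusion

On real-valued composite problems, guessing the modulus in scvx-NEAPAL never destroys convergence. Under quadratic growth, however, the exact exponent is the root of (3), and no guess restores the optimal rate. Sharpness restores it, and so does the more strongly damped Algorithm 2. We have not determined the exponent of Algorithm 1 for extended-valued objectives, nor whether Theorem 3.3 extends to $L=\|B\|^2$.

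## References

[1] Q. Tran-Dinh. Non-ergodic alternating proximal augmented Lagrangian algorithms with optimal rates. *NeurIPS*, 2018.

[2] Q. Tran-Dinh. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367.

[3] Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. arXiv:1903.05282.

[4] Q. Tran-Dinh. A unified convergence rate analysis of the accelerated smoothed gap reduction algorithm. arXiv:2104.01314.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

[6] S. Sabach and M. Teboulle. Faster Lagrangian-based methods in convex optimization. *SIAM J. Optim.*, 2022.

[7] Y. Xu, Y. Yan, Q. Lin and T. Yang. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. *NeurIPS*, 2016.

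[8] Y. Xu, M. Liu, Q. Lin and T. Yang. ADMM without a fixed penalty parameter: faster convergence with new adaptive penalization. *NeurIPS*, 2017.

[9] J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 2022.

[10] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

[11] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[12] J.-F. Aujol, C. Dossal and A. Rondepierre. Convergence rates of the Heavy-Ball method under the Łojasiewicz property. *Math. Program.*, 2023.

[13] J.-F. Aujol, C. Dossal and A. Rondepierre. Convergence rates of the Heavy-Ball method for quasi-strongly convex optimization. *SIAM J. Optim.*, 2022.

[14] J.-F. Aujol, C. Dossal, H. Labarrière and A. Rondepierre. Heavy Ball momentum for non-strongly convex optimization. arXiv:2403.06930.

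[15] S. Pokutta and B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

[16] D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.

[17] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

[18] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

---

# Supplementary Material

Within one iteration we abbreviate $\tau=\tau_k$, $\rho=\rho_k$ and $r=r^k$.

## A Optimality bounds and one-step estimates

### A.1 The proof of Lemma 2.1

The left side of (4) is convex and vanishes at solutions. If $d(y)>R$, take a solution $z^\star$ with $y^\star=\Pi y$ and apply (4) at $z^\star+\frac R{d(y)}(z-z^\star)$. This shows that the left side of (4) is always at least $\frac\mu2\min\{d(y)^2,Rd(y)\}$. Next,
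$$S_\rho(z)=\big[F(z)-F^\star+M\|s(z)\|\big]+\tfrac1{2\rho}(\rho\|s(z)\|-M)^2.$$
This gives the lower bound on $S_\rho$, and also $\rho\|s(z)\|\le R_d$. Finally, $-MR_d\le\rho(F(z)-F^\star)\le\Gamma$, and $\max\{\Gamma,MR_d\}\le R_d^2/2$. $\square$

### A.2 One step of Algorithm 1

Assumption 2.2 holds from here through Document C. Put
$$\Delta^k:=\tilde y^{k+1}-\tilde y^k,\qquad e^k:=y^{k+1}-\breve y^{k+1},\qquad w^k:=\lambda^k-\rho r,\qquad\gamma:=\tfrac{\rho_0}2(L-\|B\|^2)\ge0.$$
The optimality conditions of Steps 4 and 5 are
$$A^\top w^k\in\partial f(x^{k+1}),\qquad B^\top w^k-\tfrac{\beta_0}\tau\Delta^k\in\partial g(\tilde y^{k+1}).\tag{6}$$
The next lemma extends [1, Lemma D.2] to infeasible comparison points.

**Lemma A.1.** *For any $z$, with $t:=(1-\tau)s^k+\tau s(z)$,*
$$\begin{aligned}&F(z^{k+1})+\tfrac\rho2\|s^{k+1}\|^2+\tfrac1\rho\|\lambda^{k+1}\|^2+\tfrac{\rho L}2\|e^k\|^2+\gamma\|\Delta^k\|^2\\&\quad\le(1-\tau)F(z^k)+\tau F(z)+\tfrac\rho2\|t\|^2+\tfrac1\rho\|\lambda^k\|^2-\tau\langle\lambda^{k+1},s(z)\rangle\\&\qquad+\tfrac{\beta_0}2\big(\|\tilde y^k-y\|^2-\|\tilde y^{k+1}-y\|^2\big).\end{aligned}\tag{7}$$

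*Proof.* Let $D:=s(x^{k+1},\breve y^{k+1})-t=r-t+\tau B\Delta^k$. Convexity and (6) give
$$F(x^{k+1},\breve y^{k+1})\le(1-\tau)F(z^k)+\tau F(z)+\langle w^k,D\rangle-\beta_0\langle\Delta^k,\tilde y^{k+1}-y\rangle.$$

Consider the $\rho L$-strongly convex function
$$y'\mapsto g(y')+\tfrac\rho2\|r\|^2+\rho\langle r,B(y'-\hat y^k)\rangle+\tfrac{\rho L}2\|y'-\hat y^k\|^2.$$
It majorizes $g(y')+\frac\rho2\|s(x^{k+1},y')\|^2$. Under Option 2 its minimizer is $y^{k+1}$, and under Option 1 we have $e^k=0$. Since $\breve y^{k+1}-\hat y^k=\tau\Delta^k$, both options give
$$F(z^{k+1})+\tfrac\rho2\|s^{k+1}\|^2+\tfrac{\rho L}2\|e^k\|^2\le F(x^{k+1},\breve y^{k+1})+\tfrac\rho2\|r\|^2+\rho\tau\langle r,B\Delta^k\rangle+\tfrac{\beta_0}4\|\Delta^k\|^2.$$

Step 6 reads $\lambda^{k+1}+\frac{\rho\tau}2s(z)=\lambda^k-\frac\rho2D$. Taking squared norms gives
$$\tfrac1\rho\|\lambda^{k+1}\|^2+\tau\langle\lambda^{k+1},s(z)\rangle\le\tfrac1\rho\|\lambda^k\|^2-\langle\lambda^k,D\rangle+\tfrac\rho4\|D\|^2.$$

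We add the three inequalities. Then (7) follows from $w^k-\lambda^k=-\rho r$ and
$$\begin{aligned}-\rho\langle r,D\rangle+\tfrac\rho2\|r\|^2+\rho\tau\langle r,B\Delta^k\rangle&=\tfrac\rho2\|t\|^2-\tfrac\rho2\|r-t\|^2,\\\tfrac\rho4\|D\|^2&\le\tfrac\rho2\|r-t\|^2+\tfrac{\rho_0}2\|B\Delta^k\|^2,\\-2\langle\Delta^k,\tilde y^{k+1}-y\rangle&=\|\tilde y^k-y\|^2-\|\tilde y^{k+1}-y\|^2-\|\Delta^k\|^2.\qquad\square\end{aligned}$$

For $k\ge1$ and any $M\ge\|\lambda^\star\|$, define
$$H_k:=F(z^k)-F^\star+\frac{\rho_{k-1}}2\|s^k\|^2+\frac{\|\lambda^k\|^2+M^2/2}{\rho_{k-1}}.$$
The saddle-point inequality gives $H_k\ge(\rho_{k-1}\|s^k\|-M)^2/(2\rho_{k-1})\ge0$. Applying (7) at any solution $z^\star$ and using (5), we obtain
$$H_{k+1}+\tfrac{\rho L}2\|e^k\|^2+\gamma\|\Delta^k\|^2+\tfrac{\beta_0}2\|\tilde y^{k+1}-y^\star\|^2\le(1-\tau)H_k+\tfrac{\beta_0}2\|\tilde y^k-y^\star\|^2.\tag{8}$$

**Lemma A.2.** *The sequences $z^k$, $\tilde y^k$ and $\lambda^k$ are bounded. Moreover, $s^k=\mathcal O(\tau_k^2)$, $\Delta^k=\mathcal O(\tau_k)$ and $y^{k+1}-\hat y^k=\mathcal O(\tau_k^2)$.*

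*Proof.* By (8), the sequences $H_k$, $\tilde y^k$ and $e^k/\tau_k$ are bounded. Since $y^{k+1}=(1-\tau)y^k+\tau(\tilde y^{k+1}+e^k/\tau)$, so is $y^k$. The lower bound on $H_k$ bounds $s^k$, and hence $x^k=By^k-c-s^k$.

Real-valued convex functions have bounded subgradients on bounded sets. Therefore (6) gives $w^k=\mathcal O(1)$ and $\Delta^k=\mathcal O(\tau)$.

Let $p^0:=0$ and $p^k:=\rho_{k-1}s^k$. Step 6 is equivalent to
$$\lambda^{k+1}+\tfrac12p^{k+1}=\lambda^k+\tfrac12p^k+\tfrac\rho2Be^k.\tag{9}$$
We have $\rho r=\lambda^k+\mathcal O(1)$. By Step 7, the vector $\rho(y^{k+1}-\hat y^k)$ is $\mathcal O(1)$ under Option 1 and is $-\frac1LB^\top\lambda^k+\mathcal O(1)$ under Option 2. Hence
$$\lambda^{k+1}=\tfrac12(\lambda^k+p^k)+\mathcal O(1),\qquad p^{k+1}=N\lambda^k+\mathcal O(1),$$
where $N=\mathbb I$ under Option 1 and $N=\mathbb I-BB^\top/L$ under Option 2.

Let $\mathcal K:=\ker(\mathbb I-N)$. Under both options, $Be^k\perp\mathcal K$. By (9), the components in $\mathcal K$ satisfy $\lambda^k=-p^k/2$, so $p^{k+1}=-p^k/2+\mathcal O(1)$ there.

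On $\mathcal K^\perp$, the operator $N$ has norm less than $1$, and $\lambda^{k+1}=\frac12\lambda^k+\frac12N\lambda^{k-1}+\mathcal O(1)$. Both recursions have bounded solutions. Thus $\lambda^k$ and $p^k$ are bounded, which gives the remaining claims. $\square$

We now enlarge $M$ to a Lipschitz constant of $f$ on a ball containing all $x^k$ and $By^k-c$. Then
$$|F(z^k)-P(y^k)|\le M\|s^k\|\qquad\text{and}\qquad H_k\ge P(y^k)-F^\star.\tag{10}$$

Set $v^k:=\tilde y^k-y^k$ and
$$V_k:=\tfrac{\beta_0}2\|v^k\|^2,\quad u_k:=\tfrac{\beta_0}2\|\tilde y^{k+1}-y^k\|^2,\quad h_k:=\tfrac{\beta_0}2d(y^k)^2,\quad\tilde h_k:=\tfrac{\beta_0}2d(\tilde y^k)^2.\tag{11}$$
We have $v^{k+1}=(1-\tau)(\tilde y^{k+1}-y^k)-e^k$. The Cauchy–Schwarz inequality therefore gives $V_{k+1}\le((1-\tau)^2+2\tau^2)(u_k+\frac{\rho L}2\|e^k\|^2)$, and so
$$u_k+\tfrac{\rho L}2\|e^k\|^2\ge(1+2\tau-3\tau^2)V_{k+1}.\tag{12}$$

**Lemma A.3.** *With $\epsilon_k:=\tau_k^2\sqrt{V_k+h_k}+\tau_k^3$, we have for $k\ge1$*
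$$H_{k+1}+\tilde h_{k+1}\le H_k+\tilde h_k-\tau H_k,\tag{13}$$
$$H_{k+1}+V_{k+1}\le H_k+V_k-2\tau V_k+C\epsilon_k,\tag{14}$$
$$-h_{k+1}\le-h_k-\tau(\tilde h_k-h_k-V_k)+C\epsilon_k.\tag{15}$$

*Proof.* Inequality (13) follows from (8) with $y^\star=\Pi\tilde y^k$.

For (14), take $z=z^k$ in (7). By Lemma A.2, both $(\rho_k-\rho_{k-1})\|s^k\|^2$ and $\tau\langle\lambda^{k+1},s^k\rangle$ are $\mathcal O(\tau^3)$. With (12), this yields
$$H_{k+1}+(1+2\tau-3\tau^2)V_{k+1}\le H_k+V_k+C\tau^3.$$
Lemma A.2 also gives $v^{k+1}-v^k=\mathcal O(\tau)$. As $V_k$ is bounded, it follows that $(2\tau-3\tau^2)V_{k+1}\ge2\tau V_k-C\epsilon_k$.

For (15), let $n^k:=y^k-\Pi y^k$. Convexity and smoothness of $\frac12d^2$ give
$$h_{k+1}\ge h_k+\beta_0\langle n^k,y^{k+1}-y^k\rangle,\qquad\tilde h_k\le h_k+\beta_0\langle n^k,v^k\rangle+V_k.$$
Combine these with $y^{k+1}-y^k=\tau v^k+\mathcal O(\tau^2)$. $\square$

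## B Convergence analysis of Algorithm 1

***The proof of Theorem 3.1.*** The two $\mathcal O(1/k^2)$ estimates follow from Lemma A.2 and (10).

Since $\epsilon_k=\mathcal O(k^{-2})$, summing (13) and (14) gives $\sum\tau_k(H_k+V_k)<\infty$. By (14), the sequence $X_k:=H_k+V_k+C\sum_{j\ge k}\epsilon_j$ is nonincreasing, and $\sum\tau_kX_k<\infty$. Hence $X_k\sum_{\sqrt k\le j\le k}\tau_j\to0$, that is, $X_k=o(1/\log k)$. By (10), this bounds the residual.

In particular, $v^k\to0$ and every cluster point $y^\star$ of $y^k$ minimizes $P$. For such a point, the quantity $H_k+\frac{\beta_0}2\|\tilde y^k-y^\star\|^2$ is nonincreasing by (8) and tends to zero along a subsequence. Thus $\tilde y^k\to y^\star$ and $y^k\to y^\star$. $\square$

Write $\kappa:=\mu/\beta_0$. With $q=\alpha/2$, equation (3) becomes $\kappa=\bar\kappa(q)$, where
$$\bar\kappa(q):=q+\frac{q^3}{2-3q}=\frac{q(1-q)(2-q)}{2-3q}.\tag{16}$$

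***The proof of Theorem 3.2(a).*** Let $q:=\alpha_\star/2$, $\theta:=1-q/2$ and
$$E_k:=H_k+\theta\tilde h_k+\tfrac q2V_k-\theta qh_k.$$
By Theorem 3.1, (10) and quadratic growth, $H_k\ge\kappa h_k$ for all large $k$. Since $\kappa>q$, we then have $E_k\ge\frac q2(H_k+V_k)$.

Multiply (13), (14) and (15) by $\theta$, $q/2$ and $\theta q$, and add. This gives
$$E_{k+1}\le(1-q\tau)E_k-\tau\Big[\big(1-\tfrac{3q}2\big)H_k-\theta q(1-q)h_k\Big]+C\epsilon_k.$$
By (16), the bracket equals $(1-\frac{3q}2)(H_k-\kappa h_k)\ge0$. Also,
$$\epsilon_k\le C(\tau^2\sqrt{E_k}+\tau^3)\le C(\tau^{3/2}E_k+\tau^{5/2}).$$
Since $\rho_k^q(1-q\tau)=\rho_{k-1}^q(1+\mathcal O(\tau^2))$, we obtain
$$\rho_k^qE_{k+1}\le(1+Ck^{-3/2})\,\rho_{k-1}^qE_k+Ck^{2q-5/2}.$$
Both error sequences are summable because $2q<4/3$. Hence $E_k=\mathcal O(k^{-2q})$, which bounds $H_k$ and $h_k$. $\square$

***The proof of Theorem 3.3.*** A sharp function has quadratic growth with every modulus $\mu$, on the radius $R=2\varsigma/\mu$. Taking $\mu$ large in Theorem 3.2(a) gives $P(y^k)-F^\star=\mathcal O(k^{-5/4})$. Sharpness and (10) then give
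$$d(y^k)^2\le\varsigma^{-2}(P(y^k)-F^\star)^2\le Ck^{-5/4}H_k.$$

Apply (8) with $y^\star=\Pi y^k$, and note that
$$\tfrac{\beta_0}2\big(\|\tilde y^k-y^\star\|^2-\|\tilde y^{k+1}-y^\star\|^2\big)=V_k-u_k-\beta_0\langle\Delta^k,y^k-y^\star\rangle.$$
Here $\gamma>0$, so the last term is at most $\gamma\|\Delta^k\|^2+\frac{\beta_0^2}{4\gamma}d(y^k)^2$. Using (12), we get
$$H_{k+1}+(1+2\tau-3\tau^2)V_{k+1}\le(1-\tau)H_k+V_k+Ck^{-5/4}H_k.$$
By (5), $\rho_k(1+2\tau_k-3\tau_k^2)\ge\rho_{k+1}$ for large $k$. Multiplying by $\rho_k$ shows that $Z_k:=\rho_{k-1}H_k+\rho_kV_k$ satisfies $Z_{k+1}\le(1+Ck^{-5/4})Z_k$. So $Z_k$ is bounded and $H_k=\mathcal O(k^{-2})$. Now (10) and sharpness give both claims. $\square$

## C Lower bound on the convergence rate of Algorithm 1

We first construct a curve that satisfies the convexity inequalities with a margin. We then turn it into an exact run of the algorithm. We identify $\mathbb C^N$ with $\mathbb R^{2N}$.

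### C.1 A sum of spirals

The case $\sigma=\kappa$ of the next lemma is essentially [17, Theorem 3.1(c)]. We prove both cases together in the form needed below.

**Lemma C.1.** *Let $b\in(0,1/2)$. Suppose that either $\sigma=0$ and $4b>\alpha_\star$, or $\sigma=\kappa$ and $b>1/3$. Then there are $c_0>0$ and a curve*
$$Y(t)=\big(\sqrt{\nu_j}\,e^{(-b+\mathrm i\omega_j)t}\big)_{j=1}^N,\qquad\nu_j>0,\quad\omega_j\in\mathbb R,$$
*such that $U:=-Y''-Y'-\sigma Y$ satisfies, for all $t$ and $t'$,*
$$-\int_t^\infty\langle U,Y'\rangle-\frac{\kappa-\sigma}2\|Y(t)\|^2\ge c_0e^{-2bt},\tag{17}$$
$$\int_t^{t'}\langle U(v)-U(t),Y'(v)\rangle\,dv\ge c_0e^{-2b\min\{t,t'\}}\min\{1,(t-t')^2\}.\tag{18}$$

*Proof.* **Step 1: Reduction to a scalar function.** For a finite positive measure $\nu$ with finite second moment, define
$$K(u):=\int\cos(\omega u)\,d\nu(\omega),\qquad m_0:=K(0),\qquad m_2:=-K''(0).$$
Define further $p(u):=e^{-bu}K(u)$, $Q:=-p''-p'-\sigma p$, and
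$$\Psi:=\frac{(1-b)(m_2+b^2m_0)}{2b}-\frac{\sigma m_0}2,\qquad\delta:=Q(0)-\Psi,\qquad J(u):=\Psi+\delta e^{-2bu}-Q(u).$$
Direct differentiation gives
$$2b\delta=(3b-1)m_2+\big(b^2(1-b)-\sigma b\big)m_0,\qquad J(0)=0,\qquad J'(0\pm)=K'''(0\pm),\tag{19}$$
where the last identity holds whenever the one-sided derivatives exist. Also $|Q(u)|\le C(m_0+m_2)e^{-bu}$, with $C$ independent of $\nu$.

If $\nu$ has masses $\nu_j$ at the points $\omega_j$, then $p(u)=\langle Y(u),Y(0)\rangle$ and $Q(u)=\langle U(u),Y(0)\rangle$. In this case $-\int_t^\infty\langle U,Y'\rangle=\Psi e^{-2bt}$, and the integral in (18) equals $e^{-2bt'}J(t-t')$. It therefore suffices to find a finitely supported $\nu$ with
$$\Psi>\tfrac{\kappa-\sigma}2m_0,\qquad\delta>0,\qquad J(u)>0\ \text{ for }u\ne0,\qquad J(u)\ge\tfrac{u^2}4\ \text{ near }0.\tag{20}$$
Indeed, (20) and the bound on $Q$ give $J(u)\ge c_0\min\{1,u^2\}\max\{1,e^{-2bu}\}$ for some $c_0>0$.

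**Step 2: An explicit measure.** For $a>0$, take the density $2a^3/(\pi(a^2+\omega^2)^2)$. Then
$$K(u)=(1+a|u|)e^{-a|u|},\qquad m_0=1,\qquad m_2=a^2,\qquad K'''(0\pm)=\pm2a^3.$$

If $b\ge1/3$, the first two conditions in (20) hold for large $a$. If $b<1/3$, then $\sigma=0$, and $\delta>0$ exactly when $a^2<b^2(1-b)/(1-3b)$. At this threshold $2\Psi=\bar\kappa(2b)>\kappa$. So both conditions hold for $a$ slightly below the threshold.

Fix such an $a$. On each half-line, $e^{bu+a|u|}Q(u)$ is affine. Since $\Psi,\delta>0$, the function $e^{bu+a|u|}J(u)$ is convex on each half-line. By (19), it is at least $2a^3|u|$. Thus $J(u)>0$ for $u\ne0$.

**Step 3: Smoothing.** Multiply the density by $e^{-\eta^2\omega^2/2}$. This replaces $K$ by $K_\eta=K*\phi_\eta$, where $\phi_\eta$ is the centered Gaussian density of variance $\eta^2$.

As $\eta\to0$, $K_\eta$ and its first two derivatives converge uniformly. So the first two conditions in (20) persist, and $J_\eta\to J$ locally uniformly. The bound on $Q$ gives $J_\eta>0$ outside a bounded interval that is independent of small $\eta$.

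The function $K'''$ is bounded. The distribution $K''''$ is a point mass $4a^3$ at zero plus a bounded function. Hence
$$J_\eta''(u)\ge4a^3e^{-b}\phi_\eta(u)-C\qquad(|u|\le1),$$
with $C$ independent of $\eta$. By (19), $J_\eta(0)=J_\eta'(0)=0$.

For $\eta\le u_0$ and $0\le v\le u_0$, concavity gives $\int_0^v\phi_\eta\ge v/(3u_0)$. Choose $u_0\le1$ with $4a^3e^{-b}/(3u_0)\ge C+1$. Integrating twice gives $J_\eta(u)\ge u^2/2$ on $[-u_0,u_0]$. On the remaining compact set, $J_\eta>0$ for small $\eta$ by Step 2. Fix such an $\eta$.

**Step 4: Finite support.** The smoothed density is continuous and has all moments. Its finite Riemann sums therefore approximate $K_\eta$ and its first four derivatives locally uniformly. The corresponding functions $J$ converge locally in $C^2$. They satisfy $J(0)=J'(0)=0$ by (19), and they obey a common tail bound. A sufficiently fine and wide Riemann sum thus satisfies (20). $\square$

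### C.2 The proof of Theorem 3.2(b)

We may assume $L=1$. Indeed, replacing $(B,f,\rho_0,1)$ by $(\sqrt LB,f(\cdot/\sqrt L),\rho_0/L,L)$ preserves $P$, $\beta_0$ and the $y$-iterates when $c=0$.

Let $b:=\alpha/4$. Take $\sigma:=\kappa$ if $\alpha>4/3$, and $\sigma:=0$ otherwise. Let $Y$ be the curve of Lemma C.1, and put $G:=-Y''-Y'$. We choose
$$x=(\xi,\chi)\in\mathbb R\times\mathbb R^{2N},\qquad By:=(0,y),\qquad c:=0,\qquad g:=0.$$

Step 4 of Algorithm 1 is equivalent to $\rho_kr^k-\lambda^k\in\partial f(x^{k+1})$. We first prescribe these subgradients and then construct $f$.

**Step 1: The main coordinates.** In this step, $\lambda^k$ denotes the last $2N$ coordinates of the multiplier, and $G_k$ denotes those of $\rho_kr^k-\lambda^k$. The algorithm becomes the linear recursion
$$\chi^{k+1}=\hat y^k-\frac{G_k+\lambda^k}{\rho_k},\qquad\tilde y^{k+1}=\tilde y^k-\frac{\tau_k}{\beta_0}G_k,$$
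together with
$$\begin{aligned}\text{Option 1:}&\quad y^{k+1}=\hat y^k-\tfrac1{2\rho_k}G_k,&\lambda^{k+1}&=-\tfrac12\lambda^k-\tfrac14G_k,\\\text{Option 2:}&\quad y^{k+1}=\chi^{k+1},&\lambda^{k+1}&=\tfrac12\lambda^k-\tfrac14G_k.\end{aligned}$$
For Option 1 we used (9). For Option 2 we used that these coordinates of $(1-\tau_k)s^k$ vanish.

Let $t_k:=-2\log\tau_k$ and $R_k:=e^{-bt_k}=\tau_k^{2b}$. By (5), $t_{k+1}-t_k=\tau_k+\mathcal O(\tau_k^2)$. Prescribe
$$G_k:=\beta_0G(t_{k+1}),\qquad y^0=\tilde y^0:=\sum_{j\ge0}\tau_jG(t_{j+1}).$$
Since $(Y+Y')'=-G$, comparison with an integral gives
$$\tilde y^k=\sum_{j\ge k}\tau_jG(t_{j+1})=(Y+Y')(t_k)+\mathcal O(\tau_kR_k).$$
Under either option $\lambda^k=\mathcal O(R_k)$. Hence both $y^{k+1}$ and $\chi^{k+1}$ equal $\hat y^k+\mathcal O(\tau_k^2R_k)$.

By Taylor's formula, the error $\psi^k:=y^k-Y(t_k)$ satisfies
$$\psi^{k+1}=(1-\tau_k)\psi^k+\mathcal O(\tau_k^2R_k).$$
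Multiply by $\rho_k$ and sum. As $2b<1$, we get $\psi^k=\mathcal O(\tau_kR_k)$, and then $\psi^{k+1}-\psi^k=\mathcal O(\tau_k^2R_k)$. The same two estimates hold for $\chi^k-Y(t_k)$. Consequently, the piecewise linear curve $Z$ with $Z(t_k)=\chi^k-Y(t_k)$ for $k\ge1$ satisfies
$$\|Z(t)\|+\|Z'(t)\|=\mathcal O(e^{-(b+1/2)t})\quad\text{almost everywhere}.\tag{21}$$

**Step 2: Convexity for large indices.** Set $\bar Y:=Y+Z$ and $\bar U:=U-\sigma Z$. For $i,j\ge1$, define
$$\Psi_i:=-\int_{t_i}^\infty\langle\bar U,\bar Y'\rangle,\qquad U_i:=\bar U(t_i)=G(t_i)-\sigma\chi^i,$$
$$D_j:=\Psi_j-\tfrac{\kappa-\sigma}2\|\chi^j\|^2,\qquad D_{ji}:=\Psi_j-\Psi_i-\langle U_i,\chi^j-\chi^i\rangle.$$
By (21), $D_j$ differs from the left side of (17) at $t_j$ by $\mathcal O(e^{-(2b+1/2)t_j})$.

Similarly, $D_{ji}=\int_{t_i}^{t_j}\langle\bar U(v)-\bar U(t_i),\bar Y'(v)\rangle dv$. Let $t_-:=\min\{t_i,t_j\}$ and $m:=\min\{1,|t_i-t_j|\}$. Between $t_i$ and $t_j$, the total variations of $Y$ and $U$ are $\mathcal O(me^{-bt_-})$, and that of $Z$ is $\mathcal O(me^{-(b+1/2)t_-})$. So $D_{ji}$ differs from the integral in (18) by $\mathcal O(m^2e^{-(2b+1/2)t_-})$.

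The margins in (17) and (18) absorb these errors for large indices. Hence there is $k_0$ such that $D_j\ge0$ and $D_{ji}\ge0$ for all $i,j\ge k_0$. Moreover, $D_j$ and $D_{ji}$ are uniformly bounded over all indices.

**Step 3: The extra coordinate.** This coordinate handles the indices below $k_0$. Prescribe $\xi^{k+1}:=(2-\tau_k^2)/\rho_k$, which decreases strictly to $0$.

The first row of $B$ is zero, so by (9) the first coordinate of $\lambda^k$ is $\rho_{k-1}\xi^k/2$ for $k\ge1$. The first coordinate $\zeta^{k+1}$ of $\rho_kr^k-\lambda^k$ is therefore
$$\zeta^1=-1,\qquad\zeta^{k+1}=-(2-\tau_k^2)-\tfrac12(2-\tau_{k-1}^2)\quad(k\ge1).$$
This sequence decreases strictly to $-3$. So there is a strictly convex $C^1$ function $\varphi$ on $\mathbb R$ with $\varphi(0)=0$, $\varphi'(0)=-3$ and $\varphi'(\xi^k)=\zeta^k$. Define
$$\Lambda_j:=\varphi(\xi^j)+3\xi^j>0,\qquad\Lambda_{ji}:=\varphi(\xi^j)-\varphi(\xi^i)-\zeta^i(\xi^j-\xi^i)\ge0.$$
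Each $\xi^i$ is isolated in the compact set $\{0,\xi^1,\xi^2,\dots\}$. Thus $\Lambda_{ji}$ is bounded away from zero over all $i\ne j$ with $\min\{i,j\}<k_0$. By Step 2, we can choose $\varepsilon>0$ such that
$$\Lambda_j+\beta_0\varepsilon^2D_j\ge0,\qquad\Lambda_{ji}+\beta_0\varepsilon^2D_{ji}\ge0\qquad\text{for all }i,j\ge1.\tag{22}$$

**Step 4: The objective.** Define
$$\ell_i(\xi,\chi):=\varphi(\xi^i)+\zeta^i(\xi-\xi^i)+\beta_0\varepsilon^2\Psi_i+\beta_0\varepsilon\langle U_i,\chi-\varepsilon\chi^i\rangle,$$
$$f(\xi,\chi):=\frac{\beta_0\sigma}2\|\chi\|^2+\max\Big\{\sup_{i\ge1}\ell_i(\xi,\chi),\ -3\xi+\frac{\beta_0(\kappa-\sigma)}2\|\chi\|^2\Big\}.$$
The coefficients of the $\ell_i$ are bounded, so $f$ is real-valued and convex.

By (22), the maximum at $x^j:=(\xi^j,\varepsilon\chi^j)$ is attained by $\ell_j$. Hence $(\zeta^j,\varepsilon G_{j-1})\in\partial f(x^j)$. The $x$-subproblem has a unique solution, and the recursion in Step 1 is linear. By induction, Algorithm 1 started from $\varepsilon y^0$ generates exactly $(x^k,\varepsilon y^k)$.

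Letting $j\to\infty$ in $\ell_i(x^j)\le\ell_j(x^j)$ gives $\ell_i(0)\le0$. Thus $P(y)=f(0,y)$ satisfies $P(0)=0$ and $P(y)\ge\frac\mu2\|y\|^2$. It is $\mu$-strongly convex when $\sigma=\kappa$.

Finally, $\|\varepsilon y^k\|^2=\Theta(R_k^2)=\Theta(k^{-\alpha})$, which bounds $P(\varepsilon y^k)$ from below. For the upper bound,
$$f(x^k)=\varphi(\xi^k)+\beta_0\varepsilon^2\big(\Psi_k+\tfrac\sigma2\|\chi^k\|^2\big)=\mathcal O(k^{-\alpha}),$$
and $P(\varepsilon y^k)=f(x^k)+\mathcal O(k^{-2})$ by Theorem 3.1. $\square$

## D Convergence analysis of Algorithm 2

We begin with a standard estimate for the alternating penalty step; compare [2].

**Lemma D.1.** *For every $z\in\mathrm{dom}(F)$,*
$$S_\rho(z^{k+1})\le S_\rho(z)+\tfrac{\rho L}2\big(\|\hat y^k-y\|^2-\|y^{k+1}-y\|^2\big).$$

*Proof.* The optimality conditions of Steps 4 and 5 give
$$F(z^{k+1})\le F(z)-\rho\langle r,s^{k+1}-s(z)\rangle-\rho L\langle y^{k+1}-\hat y^k,y^{k+1}-y\rangle.$$
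Moreover,
$$\|s^{k+1}\|^2-2\langle r,s^{k+1}-s(z)\rangle\le\|s(z)\|^2+\|s^{k+1}-r\|^2\le\|s(z)\|^2+L\|y^{k+1}-\hat y^k\|^2.$$
Add $\rho/2$ times the second inequality to the first, and expand the remaining inner product. $\square$

***The proof of Theorem 3.4.*** Define $V_k,u_k,h_k,\tilde h_k$ by (11), with $L\rho_0$ in place of $\beta_0$. Let
$$S_k:=S_{\rho_{k-1}}(z^k)\ge0,\qquad N_k:=\tfrac34\tilde h_k+\tfrac14V_k,\qquad n:=k+8.$$
Here $y^{k+1}=(1-\tau)y^k+\tau\tilde y^{k+1}$, so $V_{k+1}=(1-\tau)^2u_k$.

**Step 1: Two comparison points.** Let $k\ge1$, and take a solution $z^\star$ with $y^\star=\Pi\tilde y^k$. Lemma D.1 at $(1-\tau)z^k+\tau z^\star$ and at $z^k$ gives
$$S_{k+1}+\tilde h_{k+1}\le(1-\tau)(F(z^k)-F^\star)+\tfrac\rho2(1-\tau)^2\|s^k\|^2+\tfrac{M^2}{2\rho}+\tilde h_k,$$
$$S_{k+1}+u_k\le F(z^k)-F^\star+\tfrac\rho2\|s^k\|^2+\tfrac{M^2}{2\rho}+V_k.$$
We combine these with weights $\frac34$ and $\frac14$. The penalty coefficients satisfy
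$$\rho_k\big[\tfrac34(1-\tau)^2+\tfrac14\big]\le\big(1-\tfrac{3\tau}4\big)\rho_{k-1},$$
because this is equivalent to $4n\ge35+6/n$, and $n\ge9$. Therefore
$$S_{k+1}+\tfrac34\tilde h_{k+1}+\tfrac14u_k\le\big(1-\tfrac{3\tau}4\big)S_k+N_k+\frac{3M^2}{n\rho_k}.\tag{23}$$

**Step 2: Entering the growth region.** We have $u_k\ge(1+\tau)V_{k+1}$, and the last term of (23) is summable. So $S_k+N_k$ converges, and $\sum\tau_k(S_k+V_k)<\infty$.

Hence $S_k+V_k\to0$ along a subsequence. Along it, $h_k\to0$ by Lemma 2.1, and $\tilde h_k\le2h_k+2V_k\to0$. Thus $S_k+N_k\to0$, and $d(y^k)\to0$. Since $L\rho_0\le\mu$, Lemma 2.1 gives
$$S_k\ge h_k\qquad\text{for all }k\ge k_1,\tag{24}$$
for some $k_1$. If $R=\infty$, we may take $k_1=1$.

**Step 3: Contraction.** Convexity of $\|y\|^2-d(y)^2$ gives
$$-h_{k+1}+\tau\tilde h_{k+1}-\tau(1-\tau)u_k\le-(1-\tau)h_k.$$
Add $\frac38$ of this inequality to (23), and use $1-\frac32\tau(1-\tau)\ge(1+\frac\tau2)(1-\tau)^2$. With $T_k:=S_k-\frac38h_k$, we obtain
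$$T_{k+1}+\big(1+\tfrac\tau2\big)N_{k+1}\le\big(1-\tfrac\tau2\big)T_k+N_k-\tfrac\tau4\big(S_k-\tfrac34h_k\big)+\frac{3M^2}{n\rho_k}.$$
For $k\ge k_1$, (24) gives $S_k\ge\frac34h_k$ and $T_k\ge\frac58S_k\ge0$.

Let $X_k:=\rho_{k-1}\big[T_k+(1+\frac{\tau_{k-1}}2)N_k\big]$. Since $1-\frac\tau2\le(1+\frac\tau2)^{-1}=\frac n{n+4}$ and $\tau_{k-1}\ge\tau_k$, we get for $k\ge k_1$
$$X_{k+1}\le\frac{n^3}{(n+4)(n-1)^2}X_k+\frac{3M^2}n\le\Big(1-\frac1n\Big)X_k+\frac{3M^2}n.\tag{25}$$
The second inequality follows from $n^3-9n^2+11n-4\ge0$, which holds for $n\ge9$.

**Step 4: The constants.** Let $\Gamma:=L\rho_0^2d(y^0)^2+5M^2$. At $k=0$, Lemma D.1 gives $S_1+\tilde h_1\le\tilde h_0+M^2/(2\rho_0)$. Since $\tilde y^1=y^1$,
$$X_1=\rho_0\big(S_1+\tfrac34\tilde h_1\big)\le\tfrac12L\rho_0^2d(y^0)^2+\tfrac12M^2.$$

If $R=\infty$, then (25) gives $X_k\le\max\{X_1,3M^2\}$. Hence $\rho_{k-1}S_k\le\frac85X_k\le\Gamma$ for all $k\ge1$.

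If $R<\infty$, then (25) gives $\limsup X_k\le3M^2$. As $\frac{24}5M^2<\Gamma$, the bound $\rho_{k-1}S_k\le\Gamma$ holds for all large $k$.

In both cases, Lemma 2.1 with $\rho_{k-1}=\rho_0(k+7)^2/64$ completes the proof. $\square$
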